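# How Many Features Can a Discriminator Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

The discriminator of a generative adversarial net (GAN) has one output. At each moment its features are therefore updated along a single direction, and it has been argued that the other directions are left unguided. We ask how many features it can learn over a whole training run, in the model of free features with an optimal linear head. We first find a conservation law that fixes the total amount of noise removed from the features. We then determine how this amount is shared among them. Suppose the generator has $d$ parameters, its successive Fisher eigenvalues have a small ratio $q$, and its learning rate is $\kappa$ times that of the extractor. For initial parameter errors of order one, the discriminator learns no feature when $\kappa\gg1$, all $d$ score functions of the generator when $q\ll\kappa\ll1$, and exactly one feature when $\kappa\ll q$. In all three cases the generator converges to the data distribution. Without any large spectral gap, a second feature still appears for almost every generator and learning rate. A discriminator can thus learn as much as a classifier with $d+1$ labeled classes, and it loses this ability when it is trained to optimality.

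## 1 Introduction

A feature extractor is useful for transfer when many different targets can be read from it by a linear head. It therefore matters how many independent, useful directions training puts into it. For a classifier this number is tied to the number of outputs. Free features trained on $K$ classes collapse to $K-1$ informative directions [1, 2], deep linear binary classifiers become rank one [3], and a similar compression has been derived for learned kernels [4].

The discriminator of a GAN [5] is a binary classifier, yet its features transfer to tasks with many classes [6], although they can also be forgotten during training [7]. Mao et al. [8] studied this by writing the discriminator as $D(x)=\sigma[Af(x)]$, where $f$ is the extractor, $A$ is a single row and $\sigma$ is the sigmoid. Assuming that both players are optimal at each step, they argued that the features in the null space of $A$ may be diverse, but that nothing guides them to be so. This leaves a question. The row $A$ can turn during training, so how many directions does it guide in total?

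To our knowledge, existing analyses do not answer this. The solvable GANs of [9, 10] use a single feature or a quadratic head, and concern recovery of the data by the generator. With a linear head, free features follow Oja's subspace flow [11, 12]. A discrete relative of this flow learns a whole subspace when it is given independent random vectors from it [13]. In a GAN without sampling noise there is no such supply. There is one error function, which changes continuously and shrinks to zero.

There are three possibilities. a) The discriminator ends with no useful feature, since its final output is constant. b) It ends with one, which has followed the generator's error. c) It accumulates many. We show that all three occur, and that the ratio of the learning rates decides among them.

The contributions are as follows. a) We prove a conservation law between the noise in the features and the error of the generator (Theorem 1). b) For a generator with well separated Fisher eigenvalues, we prove that the discriminator learns one feature per eigenvalue, and we compute the noise left in each (Theorem 2). c) We prove that a second feature appears generically even without separation (Theorem 3). d) We prove that a nearly optimal discriminator keeps only the mode that the generator corrects last (Theorem 4). The thresholds in Theorems 2 and 4 match in order of magnitude.

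## 2 Analyze the number of features learned by the discriminator

We start from the objective

$$V=E_{x\sim p_r}\log D(x)+E_{x\sim p_g}\log[1-D(x)],\tag{1}$$

where $p_r$ is the real distribution and $p_g$ is the generated one. Let $p_r$ be supported on $n$ points, and identify $L^2(p_r)$ with Euclidean $\mathbb R^n$. The $k$ coordinates of $f$ are free functions, stored as the rows of $W\in\mathbb R^{k\times n}$. With $A=a^T$, the logit is $h=W^Ta$. The generator has a parameter $\delta\in\mathbb R^d$, and $p_g=p_r$ at $\delta=0$. As in [8], we write $\alpha=p_g/p_r$.

**Definition 1.** Let $\bar V(W,\delta)=\max_aV$. *Training with ratio* $\kappa>0$ is the flow

$$\dot W=\nabla_W\bar V,\qquad \dot\delta=-\kappa\nabla_\delta\bar V,\qquad W_0W_0^T=I,\qquad \delta(0)=\delta^0 .$$

Free features are the model of [1], and keeping the head optimal is the "central path" of [2]. The next Proposition reduces this training to one system of equations.

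**Proposition 1.** Let $J\in\mathbb R^{n\times d}$ have rank $d$. Consider the flow

$$\dot W=Wuu^T(I-W^TW),\qquad \dot\delta=-\kappa J^TW^TWu,\qquad u=J\delta .\tag{2}$$

It preserves $WW^T=I$, and it describes training in the following cases.

a) It is exact for the $\chi^2$ objective $E_{p_r}h-E_{p_g}h-\frac12E_{p_r}h^2$ and a generator with $1-\alpha=J\delta$.

b) It is exact, up to a change of time, for objective (1) in the continuous model $p_r=\mathcal N(0,I_n)$, $p_g=\mathcal N(-J\delta,I_n)$, $f(x)=Wx$.

c) For objective (1) and any smooth generator with $1-\alpha=J\delta+O(|\delta|^2)$, it gives the final features in the limit of small initial error, in the sense of Proposition 5 in Appendix 1.

*Proof:* In a) and b) we have $\nabla_hV=c_1u-c_2h$ and $\nabla_uV=c_1h$ for positive scalars $c_1,c_2$. In a) both equal 1. In b), Gaussian integration by parts gives

$$c_1=E\,\sigma(h\cdot(x-u)),\qquad c_2=E\,\sigma'(h\cdot x)+E\,\sigma'(h\cdot(x-u)),\qquad x\sim p_r .$$

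The optimal head satisfies $W\nabla_hV=0$, and $\dot W=a(\nabla_hV)^T$. Hence $WW^T$ is constant and $a=(c_1/c_2)Wu$. Substitution gives the right sides of (2) multiplied by $c_1^2/c_2$. Since $|\delta|$ does not increase, this factor stays between two positive constants. Case c) is proved in Appendix 1. ∎

To count features we need the following Definition.

**Definition 2.** Rotate the parameters so that the Fisher matrix $J^TJ$ is diagonal, with entries $\theta_1\ge\dots\ge\theta_d>0$. The normalized columns $e_1,\dots,e_d$ of $J$ are the *modes*. Their span is the *score space*, which is the span of the functions $\partial\log p_g/\partial\delta_i$ at $\delta=0$. Put

$$m_i=We_i,\qquad M=(m_1,\dots,m_d),\qquad S=M^TM .$$

For a unit target $\sum_iv_ie_i$, the best linear head on $f$ has mean squared error $1-v^TSv$. So each of the eigenvalues $\lambda_1(S)\ge\dots\ge\lambda_d(S)$ that is close to 1 is a learned feature, and $I-S$ measures the remaining noise.

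We assume $0\prec S_0\prec I$ throughout. For a uniformly random $W_0$ with $d\le k\le n-d$ this holds almost surely, and $E\operatorname{tr}S_0=kd/n$. Thus $S_0\to0$ describes random initialization on a large dataset.

From now on $u$ denotes the coordinates of $J\delta$ in the basis of modes. Put

$$z=\delta/\sqrt\kappa,\qquad \nu_i=\sqrt{\kappa\theta_i},\qquad N=\operatorname{diag}(\nu_i),\qquad u=Nz,\qquad a=Mu,\qquad r=(I-S)u .$$

Equation (2) becomes

$$\dot M=ar^T,\qquad \dot S=Su\,r^T+r\,u^TS,\qquad \dot z=-NSu .\tag{3}$$

Changing the signs of modes if necessary, we take every $\delta^0_i\ge0$. The first Theorem holds for every spectrum.

**Theorem 1.** Along (3) the following hold.

a) The quantity $\det(I-S)\,e^{-|z|^2}$ is constant.

b) Every ordered eigenvalue of $S$ is nondecreasing.

c) Every $S_{ii}+z_i^2$ is nonincreasing.

d) The error $z$ tends to zero exponentially, $W$ converges, and $\|S_\infty-S_t\|\le|z_t|^2/\lambda_d(S_t)$.

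In particular,

$$\det(I-S_\infty)=e^{-|\delta^0|^2/\kappa}\det(I-S_0).\tag{4}$$

*Proof:* While $0\prec S\prec I$, both $\log\det(I-S)$ and $|z|^2$ have derivative $-2u^TSu$. This gives a).

The matrix $R=(I-S)^{-1}-I$ satisfies $\dot R=Ruu^T+uu^TR$. So $R=\Phi R_0\Phi^T$, where $\dot\Phi=uu^T\Phi$ and $\Phi_0=I$. It has the same eigenvalues as $R_0^{1/2}\Phi^T\Phi R_0^{1/2}$, whose derivative is positive semidefinite. This gives b). Together, a) and b) keep $0\prec S\prec I$ for all time.

The derivative in c) is $-2(Su)_i^2$.

For d), after time $t$ we have $\frac{d}{dt}|z|^2\le-2\lambda_d(S_t)|u|^2$, while $\|\dot W\|\le|u|^2$ and $\|\dot S\|\le2|u|^2$. Use $|u|\ge\nu_d|z|$ and integrate. ∎

A quantity conserved across the two players also appears in the Dirac-GAN [14], and the monotonicity of $\det S$ is used in [13]. Theorem 1 already gives two obstructions to learning.

**Corollary 1.** a) If $|\delta^0|^2/\kappa\to0$ and $S_0\to0$, then $S_\infty\to0$. b) If the Fisher matrix has only $l<d$ distinct eigenvalues, then $\lambda_{l+1}(S_\infty)\le\operatorname{tr}S_0$.

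*Proof:* Part a) follows from (4). For b), choose the eigenbasis so that $z(0)$ has at most $l$ nonzero coordinates. By Theorem 1c, some principal block of $S_\infty$ of size $d-l$ has trace at most $\operatorname{tr}S_0$. Apply eigenvalue interlacing. ∎

Equation (4) does not say whether the noise is removed from one feature or from many. To decide this, we measure time by $s=\int_0^t|a|\,dt$, which removes the long waits near saddle points. For $\delta^0\neq0$ we have $a\ne0$ at all finite times, and $s$ ranges over a bounded interval $[0,s_\infty)$. Put

$$\rho=|a|,\qquad \hat a=a/\rho,\qquad g=M^T\hat a,\qquad b=(|u|^2-\rho^2)^{1/2}.$$

Then $|g|\le1$, $\rho\le|u|$, $u\cdot r=b^2$ and $|r|\le b\le|u|$. With a prime for $d/ds$,

$$\begin{gathered}M'=\hat ar^T,\qquad S'=gr^T+rg^T,\qquad u'=-N^2g,\\ a'=b^2\hat a-MN^2g,\qquad \rho'=b^2-|Ng|^2 .\end{gathered}\tag{5}$$

Fix an index $j$, and let the subscript $<j$ select the first $j-1$ modes. Let $\Pi$ be the orthogonal projection onto the complement of $m_1,\dots,m_{j-1}$, and put

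$$\xi=|\Pi a|,\qquad \omega=\Pi a/\xi,\qquad \gamma=|g_{<j}|,\qquad U=|(u_j,\dots,u_d)| .$$

Since $S\succ0$, we have $\xi>0$ whenever $u_j\ne0$. Write $\Pi a=a-M_{<j}x$ with $x=\rho S_{<j}^{-1}g_{<j}$. Differentiating, and using $\omega\cdot m_i=0$ for $i<j$, we get

$$\xi'=\frac\xi\rho\,(b^2-r_{<j}\cdot x)-\sum_{i\ge j}\nu_i^2g_i\,(m_i\cdot\omega).\tag{6}$$

The large rates $\nu_1,\dots,\nu_{j-1}$ appear in $\rho'$ but not in $\xi'$. The next Proposition uses this to show that the generator pushes the head away from the features already learned, which protects them from being overwritten.

**Proposition 2.** Let $j\ge2$ and $0<c\le1$. The following hold at any time when $u_j\ne0$, $S_{<j}\succeq cI$ and $|u|\le c\nu_{j-1}/4$.

a) $\xi\le U$, $\ |u|\le2(\rho+U)/\sqrt c$, and $\gamma^2\le1-\xi^2/\rho^2\le\gamma^2/c$.

b) $\nu_{j-1}\|S_{<j}'\|\le4\nu_j^2-2(\rho-2\xi)'$.

c) If $0<\eta\le1$ and $\rho\ge(1+\eta)\xi$, then

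$$(\rho-(1+\eta)\xi)'\le 3|u|^2/c+2\nu_j^2-c\eta\nu_{j-1}^2/2 .$$

*Proof:* We have $a=M_{<j}u_{<j}+\sum_{i\ge j}u_im_i$, and the sum has norm at most $U$. This gives the first two bounds in a). The third follows from $1-\xi^2/\rho^2=g_{<j}^TS_{<j}^{-1}g_{<j}$.

Equations (5) and (6) give

$$\rho'\le b^2-\nu_{j-1}^2\gamma^2,\qquad \xi'\ge(\xi/\rho)b^2-\rho b\gamma/c-\nu_j^2 .\tag{7}$$

Since $\xi/\rho\ge1-\gamma^2/c$, and both $b\gamma$ and $\rho$ are at most $|u|$,

$$(\rho-2\xi)'\le-b^2-\nu_{j-1}^2\gamma^2+\frac{4|u|}{c}\,b\gamma+2\nu_j^2\le-\nu_{j-1}b\gamma+2\nu_j^2 .$$

Together with $\|S'_{<j}\|\le2b\gamma$, this proves b).

In c) we have $1-\xi^2/\rho^2\ge\eta/2$, so $\gamma^2\ge c\eta/2$. Insert this into (7). ∎

In what follows $d\ge2$ and $q=\max_j\theta_{j+1}/\theta_j$. A *sequence of problems* has $d$ fixed and all $\delta^0_j$ between two fixed positive constants. Everything else may vary, including $k$ and $n$. Proposition 2 leads to the main Theorem.

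**Theorem 2.** Along any sequence of problems with $q\to0$, $q/\kappa\to0$ and $S_0\to0$,

$$S_\infty-\operatorname{diag}\Big(1-e^{-(\delta^0_1)^2/\kappa},\ \dots,\ 1-e^{-(\delta^0_d)^2/\kappa}\Big)\longrightarrow0 .$$

In particular, $S_\infty\to I$ when $q\ll\kappa\ll1$.

*Proof:* We may pass to a subsequence along which $\delta^0$ converges and $\kappa$ has a limit in $[0,\infty]$. Corollary 1a covers the limit $\infty$. Otherwise $\zeta=\kappa^{-1/2}$ is bounded below, each $z_j(0)$ is of order $\zeta$, and

$$\zeta\nu_{j+1}=o(\nu_j).$$

All estimates below are uniform on the time interval under discussion.

Let $\ell_i$ be the squared distance from $m_i$ to the span of $m_1,\dots,m_{i-1}$. Then $\ell_i\le S_{ii}$ and $\det S_{<j}=\ell_1\cdots\ell_{j-1}$. We prove by induction on $j=1,\dots,d+1$ that there is a time $s_{j-1}<s_\infty$ at which

- (i) $\ell_i\ge1-e^{-z_i(0)^2}-o(1)$ for $i<j$;
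- (ii) $z_i=(1+o(1))\,z_i(0)$ for $i\ge j$;
- (iii) $|u|=o(\nu_{j-1})$, if $j\ge2$.

For $j=1$ take $s_0=0$. Assume the claim for some $j\le d$. If $j\geq2$, then (i) and $S\preceq I$ give $S_{<j}\succeq2cI$ at $s_{j-1}$, for a constant $c>0$.

Fix a small $\epsilon>0$ and a constant $L$, to be chosen below. Let *stage* $j$ run from $s_{j-1}$ until $z_j=\epsilon$ or until a length $L\zeta/\nu_j$ has passed, whichever comes first. It ends before $s_\infty$, because $z\to0$. Since $|z_i'|\le\nu_i$, property (ii) persists during the stage for $i>j$, and

$$U=O(\zeta\nu_j),\qquad u_i=o(\nu_j)\quad(i>j).\tag{8}$$

*Step 1: the old features do not move.* Let $j\ge2$. Consider the longest initial part of the stage on which the hypotheses of Proposition 2 hold. Part c) with $\eta=1$ shows that $\rho-2\xi$ decreases whenever it is nonnegative. So

$$\rho\le\rho(s_{j-1})+2U=o(\nu_{j-1}),$$

and part a) gives $|u|=o(\nu_{j-1})$. Integrating part b),

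$$\int\|S_{<j}'\|\,ds\le\frac{4L\zeta\nu_j+2\rho(s_{j-1})+4\sup U}{\nu_{j-1}}=o(1).$$

The hypotheses therefore hold with room to spare, and this initial part is the whole stage. In particular, (i) persists for $i<j$.

*Step 2: the head turns.* Let $j\ge2$ and fix $\eta\in(0,1]$. The function $\rho-(1+\eta)\xi$ starts at size $o(\nu_{j-1})$. By part c), its derivative is at most $-c\eta\nu_{j-1}^2/4$ whenever it is nonnegative. So it is nonpositive after an initial length $1/\nu_{j-1}$, during which $z_j$ changes by $o(1)$. As $\eta$ is arbitrary, on the rest of the stage

$$\xi/\rho=1-o(1),\qquad \gamma=o(1),\qquad \hat a=\omega+o(1).\tag{9}$$

For $j=1$ these relations hold trivially on the whole stage.

*Step 3: a new feature grows.* We work where (9) holds, and put $\mu=\xi/u_j$. Since $u_j\ge\epsilon\nu_j$, Equation (8) gives $\Pi m_j=\mu\omega+o(1)$. Hence $\sqrt{\ell_j}$, $m_j\cdot\omega$, $g_j$ and $\rho/u_j$ all equal $\mu+o(1)$. In particular $\mu\le1+o(1)$. By (8) and Proposition 2a, $|u|\le Cu_j$ with $C$ independent of $\epsilon$.

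Now $b^2\ge u_j^2-\rho^2$ and $r_{<j}\cdot x=o(u_j^2)$. Equations (5) and (6) give

$$u_j'=-\nu_j^2(\mu+o(1)),\qquad \xi'\ge u_j^2(1-\mu^2-o(1))-\nu_j^2(\mu^2+o(1)).$$

The terms $\nu_j^2\mu^2$ cancel in $\mu'=(\xi'-\mu u_j')/u_j$. In the time $\tau=\nu_js$ we obtain

$$\frac{dz_j}{d\tau}=-\mu+o(1),\qquad \frac{d\mu}{d\tau}\ge z_j\,(1-\mu^2-o(1)).\tag{10}$$

Whenever $\mu\le\frac12$, it increases at rate at least $\epsilon/2$. So after a $\tau$-time $1/\epsilon$ we have $\mu\ge\frac12$ and $dz_j/d\tau\le-\frac13$. Thus $z_j$ reaches $\epsilon$ within a $\tau$-time $1/\epsilon+4z_j(0)$ of the start of the stage. We choose $L$ so that $L\zeta$ exceeds this, and the stage then ends with $z_j=\epsilon$.

The same bounds give $\int z_je^{-z_j^2}d\tau\le1/\epsilon+3/2$. By (10),

$$\frac d{d\tau}\Big[(1-\mu^2)e^{-z_j^2}\Big]\le o(1)\,z_je^{-z_j^2}.$$

At the end of the stage, therefore,

$$\ell_j\ge1-e^{\epsilon^2-z_j(0)^2}-o(1),\qquad |u|\le C\epsilon\nu_j .$$

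This holds for every small fixed $\epsilon$. Letting $\epsilon\to0$ slowly enough along the sequence completes the induction.

*Step 4: the final state.* At time $s_d$ we have $|z|\le|u|/\nu_d=o(1)$, and $\lambda_d(S)$ is bounded below. By Theorem 1d, $S_\infty=S(s_d)+o(1)$.

If $\kappa\to0$, then $\det S_\infty\to1$, so $S_\infty\to I$. Otherwise let $\chi_j=\lim e^{-z_j(0)^2}>0$, and let $S^*$ be a limit point of $S_\infty$. By (i), $1-S^*_{jj}\le\chi_j$. Equation (4) and Hadamard's inequality give

$$\prod_j\chi_j=\det(I-S^*)\le\prod_j(1-S^*_{jj})\le\prod_j\chi_j .$$

Equality in Hadamard's inequality forces a positive definite matrix to be diagonal. Hence $I-S^*=\operatorname{diag}(\chi_j)$. ∎

Learning in stages is familiar from linear networks with many outputs [15], where the target itself has high rank. Here the target is a single function at every moment, and the stages are created by the generator. Each stage uses only its adjacent gaps, which gives the following Corollary.

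**Corollary 2.** Let $l<d$. Along a sequence of problems with $\kappa\to0$ and $\theta_{j+1}/\theta_j=o(\kappa)$ for $j\le l$, we have $\lambda_l(S_\infty)\to1$, whatever the rest of the spectrum is.

*Proof:* The first $l$ stages above apply unchanged and give $\ell_1\cdots\ell_l\to1$ at time $s_l$. Use interlacing and Theorem 1b. ∎

We next show that a large gap is not needed to get beyond one feature. The dynamics of a single feature $w\in\mathbb R^d$ are

$$w'=u-(w\cdot u)w,\qquad u'=-N^2w,\qquad w(0)=0,\quad u(0)=Nz(0).\tag{11}$$

With $z=N^{-1}u$ and $E_i=w_i^2+z_i^2$, direct differentiation gives

$$1-|w|^2=e^{|z|^2-|z(0)|^2},\qquad (|z|^2)'=-2\,w\cdot u,\qquad E_i'=-2(w\cdot u)w_i^2 .\tag{12}$$

So the solution is bounded and exists for all $s$.

**Proposition 3.** Fix $N$ and $z(0)\ne0$. Suppose the solution of (11) has $w\cdot u>0$ on $(0,\bar s]$. As $S_0\to0$, we eventually have $s_\infty>\bar s$, and $(S,u)$ converges to $(ww^T,u)$ on $[0,\bar s]$.

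*Proof:* Extend $(S,u)$ as a constant beyond $s_\infty$. These curves are uniformly Lipschitz, so it suffices to identify every locally uniform limit.

By (5), $\|M\|\le\|M_0\|+Cs$, and hence $\rho'\ge c>0$ on a fixed initial interval. On that interval the limit has $\rho\ge cs$ and $\|S\|\le C^2s^2$.

Up to the first positive zero of $\rho=(u^TSu)^{1/2}$, the limit solves the equations for $(S,u)$ in (5), with $g=Su/\rho$. For $T=S-gg^T$ they give

$$g'=u-\rho g-TN^2g/\rho,\qquad T'=(TN^2gg^T+gg^TN^2T)/\rho .$$

Near $s=0$ the coefficient $|g|^2/\rho\le\|S\|/\rho$ is bounded, and $T\to0$. Gronwall's inequality gives $T=0$. So $(g,u)$ solves (11), and the first positive zero of $\rho$ lies beyond $\bar s$. ∎

**Theorem 3.** Suppose the $\theta_i$ are distinct, no $\delta^0_i$ is zero, and $\sqrt{\theta_1/\theta_2}$ is not a ratio of odd integers. Then for all but countably many $\kappa$,

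$$\liminf_{S_0\to0}\lambda_2(S_\infty)>0 .$$

*Proof:* We first prove two facts about (11).

*For all but countably many $\kappa$, the vector $u$ never vanishes.* Put $\Gamma=(1-|w|^2)^{-1/2}$, so that $1\le\Gamma\le e^{|z(0)|^2/2}$. Then $(\Gamma w_i)'=\nu_i\Gamma z_i$ and $z_i'=-\nu_iw_i$. So the nonzero point $(z_i,\Gamma w_i)$ rotates with angular speed between $\nu_i/\Gamma$ and $\nu_i\Gamma$.

The $l$-th zero $s_{i,l}$ of $u_i$ therefore exists, is simple, and is analytic in $\kappa\in(0,\infty)$. As $\kappa\to\infty$, we have $\sqrt\kappa\,s_{i,l}\to(l-\frac12)\pi/\sqrt{\theta_i}$. Hence no function $s_{1,l}-s_{2,l'}$ vanishes identically, and each has countably many zeros. We fix $\kappa$ outside all these zeros.

*The product $w\cdot u$ takes a negative value.* Otherwise $|w|$ increases to a limit in $(0,1)$. On the limit set of the orbit we then have $w\cdot u=0$, and so $w''=-N^2w$. Since the frequencies are distinct, a solution of this equation has constant norm only if it is zero. This is a contradiction.

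Now suppose that $\lambda_2(S_\infty)\to0$ along some sequence $S_0\to0$. By Theorem 1b, $\lambda_2(S)=o(1)$ at all times. By Proposition 3 and Theorem 1b, $\lambda_1(S)$ is bounded below after a small fixed time $s_*>0$.

For $s\ge s_*$ let $v$ be the top unit eigenvector of $MM^T$, chosen continuously and so that $M^Tv\to w$ at $s_*$. The spectral gap bounds $v'$. In this proof put $\Pi=I-vv^T$ and $\xi=|\Pi a|$. Then $\Pi M=o(1)$ and $\xi=o(1)$.

Fix $\eta\in(0,\frac12]$. Wherever $\xi\ge\eta\rho$ we have $\rho=o(1)$, and (5) gives

$$\xi'=(\xi/\rho)|u|^2+o(1),\qquad \rho\,(\xi/\rho)'=(\xi/\rho)|Ng|^2+o(1).$$

At $\xi=\eta\rho$ the second expression is positive, because $|g|^2\ge\frac34\lambda_1(S)$. So once $\xi\ge\eta\rho$ holds, it continues to hold. If also $|u|\ge\eta$ at such a time, then $|u|\ge\eta/2$ for a further length $\eta/(2\nu_1^2)$. The first expression then contradicts $\xi=o(1)$.

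As $\eta$ is arbitrary, $\hat a=v+o(1)$ for as long as $|u|$ stays bounded below. Also $M^Tv'=M^T\Pi v'=o(1)$. So $(M^Tv,u)$ satisfies the differential equations (11) up to $o(1)$. By the first fact and Gronwall's inequality, it converges to the solution of (11) on every bounded interval after $s_*$. But $(M^Tv)\cdot u=\rho\,(\hat a\cdot v)>0$, which contradicts the second fact. ∎

## 3 Analyze the counterparts: the optimal discriminator and the classifier

As $\kappa\to0$, the discriminator is trained to optimality before the generator moves, which is what [8] assumes of the discriminator. By (4), this removes the most noise in total. The next Theorem shows that all of it is removed from a single feature.

**Theorem 4.** Fix $q_0<1$ and $C_0\ge1$. Take a sequence of problems with $q\le q_0$, with $\theta_{j+1}/\theta_j\ge q/C_0$ for all $j$, and with $\kappa/q\to0$. Then

$$\limsup_{S_0\to0}\big\|S_\infty-\operatorname{diag}(0,\dots,0,1)\big\|\longrightarrow0 .$$

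This includes the limit $\kappa\to0$ for any fixed generator with distinct Fisher eigenvalues.

*Proof:* We analyze (11), writing $\rho=w\cdot u$ and $B=\sqrt{q/\kappa}\to\infty$. For $j<d$, the ratio $u_{j+1}(0)/\nu_j$ is of order $B$. Let $s_j$ now be the first time at which $u_{j+1}=3\nu_j$.

While $u_i>0$, the function $y_i=w_i/u_i$ satisfies

$$y_i'=1-\rho y_i+\nu_i^2y_i^2,\qquad y_i(0)=0,\qquad (\log u_i)'=-\nu_i^2y_i .$$

So $y_i>0$ for $s>0$. Since $\rho$ is bounded, $y_i$ is bounded away from zero for $s\ge1$. Hence $s_j$ is finite.

On $[0,s_j]$ we have $y_{j+1}\le1/(3\nu_j)$. While $u_j>0$, comparison of the two equations gives $y_j\ge y_{j+1}$. Also $y_j\le2y_{j+1}$, because at a point of equality

$$(y_j-2y_{j+1})'\le-1+4\nu_j^2y_{j+1}^2<0 .$$

So on all of $[0,s_j]$ we have $y_j\le1/\nu_j$, $u_j>0$ and $0\le w_j\le z_j$. Integrating the logarithmic derivatives gives

$$\frac{u_j(s_j)}{u_j(0)}\le\left(\frac{u_{j+1}(s_j)}{u_{j+1}(0)}\right)^{\theta_j/\theta_{j+1}}\le(C/B)^{1/q}.$$

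Therefore

$$E_j(s_j)\le Cq^{-1}B^2(C/B)^{2/q}=o(q^d).\tag{13}$$

The last step uses $B^{2-2/q}\le B^{-2(1-q_0)/q}$ and $q^{-d-1}\le e^{(d+1)/q}$. In particular $u_j(s_j)=o(\nu_j)$, and so $s_1<\dots<s_{d-1}$.

We claim that $\rho>0$ on $(0,s_{d-1}]$. On $(0,s_1]$ every term $w_iu_i$ is positive. Suppose the first zero lies in $(s_j,s_{j+1}]$, and consider that time. By (12) and (13), $E_i=o(q^d)$ for $i\le j$. For $i>j$ we have $0<z_i\le z_i(0)$ and $0<y_i\le1/\nu_i$.

Thus $|z(0)|^2-|z|^2\to\infty$, and (12) gives $\sum_{i>j}w_i^2\to1$. It follows that

$$\rho\ge\nu_d\sum_{i>j}w_i^2-\nu_1\sum_{i\le j}E_i\ge\frac{\nu_d}2-o(q^d)\,\nu_1>0,$$

since $\nu_d/\nu_1\ge(q/C_0)^{(d-1)/2}$. This contradiction proves the claim.

So $E_i(s_{d-1})=o(1)$ for every $i<d$. Proposition 3 and Theorem 1c give $\limsup_{S_0\to0}(S_\infty)_{ii}=o(1)$ for these $i$. Finally, (4) gives $\lambda_1(S_\infty)\to1$. Together with $0\preceq S_\infty\preceq I$, this proves the Theorem. ∎

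The other counterpart is a classifier with fixed labels. Its behavior is essentially known [2, 12], and we record it in our notation for comparison.

**Proposition 4.** Let $y_1,\dots,y_K$ be the centered indicators of $K$ classes, and suppose they lie in the score space. Train $W$ on the squared loss with optimal heads. Then $K-1$ eigenvalues of $S$ tend to 1, and the others never exceed $\|S_0\|$.

*Proof:* The flow of $W$ is that of (2), with $uu^T$ replaced by $Y=\sum_cy_cy_c^T$, which has rank $K-1$. As in Theorem 1b, $R_t=e^{tY}R_0e^{tY}$. This quadratic form tends to infinity on the unit sphere of the range of $Y$, and is unchanged on the kernel of $Y$. Apply the min-max principle. ∎

The same argument shows that a discriminator facing a frozen generator learns one feature. The additional features in Theorems 2 and 3 are caused by the generator's response.

## 4 Example

We ran no numerical experiments. We illustrate the Theorems on a case where the modes have a direct meaning.

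Let the data consist of disjoint classes $0,1,\dots,d$ with frequencies $\pi_j$ proportional to $\beta^j$, where $\beta$ is small. The generator is a mixture of the correct class distributions with trainable softmax weights. The logit of class 0 is fixed, and $\delta_j$ is the error in the logit of class $j$. The discriminator is never told which class a sample belongs to.

The scores are the centered class indicators. The Fisher matrix is $\operatorname{diag}(\pi)-\pi\pi^T$, with $\pi=(\pi_1,\dots,\pi_d)$. By the Cauchy–Schwarz inequality it lies between $\pi_0\operatorname{diag}(\pi)$ and $\operatorname{diag}(\pi)$. So $\pi_0\pi_j\le\theta_j\le\pi_j$, and every ratio $\theta_{j+1}/\theta_j$ equals $(1+o(1))\beta$ as $\beta\to0$.

The $j$-th eigenvector has entries proportional to $\pi_i/(\pi_i-\theta_j)$, so it tends to the $j$-th coordinate axis. The correlation between mode $j$ and the indicator of class $j$ is, up to sign, the $j$-th entry of the unit eigenvector times $\sqrt{\theta_j/(\pi_j-\pi_j^2)}$. Its absolute value tends to 1.

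Train with objective (1), from random features and logit errors $\varepsilon\delta^0$, where $\delta^0$ has no zero entry. Use the ratio $\varepsilon^2\kappa$. Let $\varepsilon\to0$, then $n\to\infty$ with $k\ge d$ fixed, and then $\beta\to0$. Proposition 5, Corollary 1, and Theorems 2 and 4 give the following outcomes.

| Ratio | Features learned | What an affine head can read from them |
|---|---|---|
| $\kappa\gg1$ | $0$ | no class |
| $\beta\ll\kappa\ll1$ | $d$ | all $d+1$ classes |
| $\kappa\ll\beta$ | $1$ | only the rarest class |

Every row ends with $p_g=p_r$ and $D\equiv\frac12$. In the middle row, the discriminator matches the fully supervised classifier of Proposition 4.

## 5 Discussion

The observation in [8] that the null space of $A$ receives no guidance is true at every instant of (3). Its long-run effect depends on the generator. A slow generator lets one feature follow its error from mode to mode, erasing each earlier mode. A faster generator cancels any attempt to reuse an old feature, so the head turns into its former null space and trains a new one. A generator that is faster still removes its error before any feature has grown.

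The results have limits. The learned features are the generator's scores, so they are only as meaningful as its parameters. We assumed free features, an optimal head and exact gradients. For objective (1), large initial errors are covered only in the Gaussian model.

Two questions remain open. We obtain all $d$ features only for separated spectra, and for a generic spectrum we prove only that the second eigenvalue stays positive. We do not know whether all $d$ do. We also have not described the transition where $\kappa$ is of order $q$.

## 6 Conclusions

In the model of free features, the number of outputs of a discriminator does not limit the number of features it learns. The generator's initial error and the ratio of the learning rates fix the total noise removed. For separated Fisher eigenvalues, an intermediate range of ratios spreads this gain over every mode of the generator, while a nearly optimal discriminator spends it on the slowest mode alone. The final generated distribution is the same in both cases, so it does not reveal the quality of the extractor.

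## Appendix 1

**Proposition 5.** Let the generator be a smooth family of positive distributions on the support of $p_r$, with parameter $\vartheta$ and $1-\alpha=J\vartheta+O(|\vartheta|^2)$. Train on objective (1) from $(W_0,\varepsilon\delta^0)$ with ratio $\varepsilon^2\kappa$. For small $\varepsilon$, training converges, with $p_g\to p_r$ and $D\to\frac12$. As $\varepsilon\to0$, the final extractor tends to the limit $W_\infty$ of (2).

*Proof:* We have $\log\sigma(h)=-\log2+h/2-h^2/8+O(h^4)$ and $E_{p_r}\alpha=1$. Hence

$$V=-\log4+\tfrac12\langle J\vartheta,h\rangle-\tfrac14|h|^2+O\big((|h|+|\vartheta|)^3\big).$$

The objective is strictly concave in $a$, with a nonsingular Hessian. By the implicit function theorem, the optimal head is smooth near the compact set $\{WW^T=I,\ \vartheta=0\}$, and it vanishes at $\vartheta=0$. Therefore

$$\bar V=-\log4+\tfrac14|P_WJ\vartheta|^2+\mathcal E(W,\vartheta),$$

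where $P_W$ projects onto the row space of $W$, and $\mathcal E$ is smooth and $O(|\vartheta|^3)$. As in Proposition 1, $WW^T=I$ is preserved.

Put $\vartheta=\varepsilon\delta$ and use the time $\varepsilon^2t/2$. Training becomes (2), with an added term $O(\varepsilon|\delta|^3)$ in $\dot W$ and an added term $O(\varepsilon|\delta|^2)$ in $\dot\delta$.

By Theorem 1, the solution of (2) tends to $(W_\infty,0)$, and $J^TW_\infty^TW_\infty J\succ0$. In a neighborhood of this point, uniformly for small $\varepsilon$,

$$\frac d{dt}|\delta|^2\le-c|\delta|^2,\qquad \|\dot W\|\le C|\delta|^2 .$$

So a solution that comes close enough to $(W_\infty,0)$ converges with $\delta\to0$, and its extractor moves by at most a further $C|\delta|^2/c$. By continuous dependence on bounded time intervals, the perturbed solution enters any given neighborhood of $(W_\infty,0)$ once $\varepsilon$ is small. ∎
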